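\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\gain}{gain}

\title{Tight query bounds for promise correlation clustering from $\mathrm P\neq\mathrm{NP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Promise correlation clustering is a model of data de-duplication due to Kushagra, Ben-David and Ilyas. The input is a similarity graph on $n$ records, and the task is to find an optimal clustering with clusters of size at most $M$. It is promised that at most an $\alpha$ fraction of the duplicate pairs are non-edges and that at least a $\beta$ fraction of the edges are duplicate pairs. Assuming the Exponential Time Hypothesis, they showed that polynomial-time algorithms need $\Omega(n)$ same-cluster queries when $M\ge3$, $\alpha=0$ and $\beta=\frac12$.

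We weaken the assumption to $\mathrm P\ne\mathrm{NP}$ and raise the bound to the optimal order. Let $K=\frac{1-\beta}{\beta}\cdot\frac{(M-1)n}{2}$. For $\alpha=0$, we show that $K$ queries suffice and that $\Omega(K)$ queries are necessary whenever $n^{\epsilon}\le K\le n^{2-\epsilon}$. In particular, for $\beta=\frac12$ and $3\le M\le n^{1-\epsilon}$ the query complexity is $\Theta(Mn)$. Without a bound on the cluster size, even $n^{2-\epsilon}$ queries do not suffice. The lower bounds extend to randomized algorithms unless $\mathrm{NP}=\mathrm{RP}$. On the way, we prove that three-dimensional matching stays hard when the algorithm may adaptively read a constant fraction of the bits of a solution.
\end{abstract}

\section{Introduction}

A database assembled from several sources often describes one entity more than once. To clean it, one computes a graph whose edges join records that look alike, and then searches for a partition of the records that disagrees with the graph on as few pairs as possible. This is correlation clustering, and it is NP-hard \cite{bbc}.

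Two things could make de-duplication easier than the general problem. The similarity graph is usually close to the right partition, and a person can be asked whether two given records are duplicates. \cite{kbi} captured both in \emph{promise correlation clustering} (PCC) with a same-cluster oracle. Asking about all $\binom n2$ pairs solves the problem, so the question is how many queries an efficient algorithm needs. They proved that $\Omega(n)$ queries are needed under the Exponential Time Hypothesis (ETH).

Their proof runs the algorithm on all $2^q$ possible sequences of answers to its $q$ queries. This method has two limits. It cannot give a superlinear bound, because dynamic programming over subsets solves PCC in time $2^{O(n)}$ with no queries. It also depends on exponential hardness: from $\mathrm P\ne\mathrm{NP}$ it rules out only $O(\log n)$ queries. The second limit has become serious, as subexponential algorithms for 3-SAT, contradicting ETH, have recently been announced (see \cite{fs,kpsxz}).

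In this paper we remove both limits. When all duplicate pairs are edges, the promise allows at most $K=\frac{1-\beta}{\beta}\cdot\frac{(M-1)n}2$ wrong edges, and one query per wrong edge is enough. We prove that this is optimal up to an absolute constant factor unless $\mathrm P=\mathrm{NP}$, for every $M\ge3$ and throughout the range $n^\epsilon\le K\le n^{2-\epsilon}$. The assumption cannot be weakened, since no queries are needed if $\mathrm P=\mathrm{NP}$.

Instead of enumerating the answers of the oracle, we construct instances on which they can be \emph{simulated} without knowing a solution. The first step gives hard instances of three-dimensional matching in which queries about a constant fraction of the triples can be simulated. The second step replaces each triple by a gadget with $\Theta(\ell)$ edges, for a parameter $\ell$ of our choice. Learning whether a triple is used then costs $\Omega(\ell)$ same-cluster queries on average.

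\subsection{Related Work}

The closest work is \cite{kbi}, whose query lower bound is the case $\beta=\frac12$ of ours with a stronger assumption and without the factor $M$. That paper also remarks that linearly many queries suffice for all $M$ when $\alpha=0$. This is true for constant $M$ and $\beta$, but our result shows that it cannot hold uniformly in $M$ unless $\mathrm P=\mathrm{NP}$.

Same-cluster queries were proposed as a way around NP-hardness by \cite{akb}, who proved a logarithmic lower bound for $k$-means. For approximate correlation clustering with $k$ clusters, \cite{abj} proved a lower bound of $k/\mathrm{polylog}\,k$ under ETH. \cite{ss} found an optimal clustering with $2\,\mathrm{OPT}$ queries, where $\mathrm{OPT}$ is the optimal loss. They also ruled out $o(\mathrm{OPT})$ queries under Gap-ETH, even for approximation. All of these lower bounds enumerate the answers, so none of them exceeds $O(n)$. Moreover, \cite{fs} use the new 3-SAT algorithms to solve correlation clustering in time $2^{o(\mathrm{OPT})}n^{O(1)}$. We do not use these recent algorithms. Our lower bounds concern exact optimization only.

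Hiding a witness from a bounded number of probes is the subject of private circuits \cite{isw} and of zero-knowledge PCPs \cite{kpt,gos}. The constructions in these papers are longer than the number of probes by more than a constant factor, which we cannot afford. Our first step follows the idea of sharing a witness among imaginary parties \cite{ikos}, with packed multiplicative secret sharing \cite{fy} over algebraic curves \cite{cc}. We check the linear relations between the shares by transposing a linear PCP of proximity \cite{bghsv}. This is similar in spirit to the use of expanders for measuring logical operators of quantum codes \cite{wy}.

Our second step uses the graphs of \cite{rs}. It also builds on the known fact that a hidden matching takes quadratically many edge queries to learn (see \cite{msz}). We prove the versions we need by a swapping argument in the style of \cite{aar} and by an evasive adversary of a standard kind (compare \cite{gkk}).

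\subsection{Outline}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:pcc} defines PCC, proves the upper bound and states the lower bound. Section \ref{sec:reduction} derives the lower bound from the hardness of three-dimensional matching with an oracle, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:3dm} and \ref{app:sim} contain the two deferred proofs. Appendix \ref{app:tools} states the published results that we use.

\section{Preliminaries}
\label{sec:prelim}

Let $G=(X,E)$ be a graph with $n=|X|$ vertices. A clustering is a partition of $X$. An edge is \emph{cut} if its ends lie in different clusters. Logarithms are to base two.

\begin{definition}[Correlation loss \cite{bbc}]
The loss $L(C)$ of a clustering $C$ is the number of cut edges plus the number of non-adjacent pairs that share a cluster.
\end{definition}

For $S\subseteq X$, let $\gain(S)$ be the number of edges inside $S$ minus the number of non-adjacent pairs inside $S$. Let $\gain(C)$ be the sum of the gains of the clusters of $C$. Then $L(C)=|E|-\gain(C)$.

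\begin{definition}[Informative graph \cite{kbi}]
$G$ is $(\alpha,\beta)$-informative for a clustering $C^*$ if at most an $\alpha$ fraction of the pairs that share a cluster are non-adjacent, and at least a $\beta$ fraction of the edges are not cut.
\end{definition}

\begin{definition}[Same-cluster oracle \cite{akb}]
A $C^*$-oracle takes two vertices and reports whether they share a cluster of $C^*$.
\end{definition}

Queries may be adaptive. Bounds on time and on the number of queries are worst-case unless we say otherwise.

\section{Promise Correlation Clustering}
\label{sec:pcc}

\begin{definition}[PCC \cite{kbi}]
Call a clustering feasible if all its clusters have size at most $M$. The input is a graph $G$ and a $C^*$-oracle, where $C^*$ is a feasible clustering of minimum loss and $G$ is $(\alpha,\beta)$-informative for $C^*$. The task is to output a feasible clustering of minimum loss.
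\end{definition}

If there are several optimal clusterings, we accept any of them. This only strengthens a lower bound. A randomized algorithm must succeed with probability at least $\frac23$ for every valid pair $(G,C^*)$. The parameters $3\le M\le n$ and $0<\beta<1$ may be any functions of $n$ computable in time $n^{O(1)}$. Define
\[
K=\frac{1-\beta}{\beta}\cdot\frac{(M-1)n}{2}.
\]
At most $(M-1)n/2$ edges lie inside the clusters of $C^*$. Hence $C^*$ cuts at most $K$ edges.

\subsection{Solving PCC with $K$ queries}

The upper bound is simple. It uses the usual branching rule on induced paths, and is close to the algorithm of \cite{ss}.

\begin{theorem}
\label{thm:upper}
PCC can be solved in deterministic polynomial time with at most $K$ queries if $\alpha=0$, and with at most $K+n-1$ queries for any $\alpha$.
\end{theorem}

\begin{proof}
Let $\alpha=0$, so that the clusters of $C^*$ are cliques. While the graph has an induced path $x,y,z$, query $\{x,y\}$. If the answer is no, delete $xy$. If it is yes, then $z$ is outside the cluster of $x$ and $y$, so delete $yz$. Every query deletes an edge cut by $C^*$, so there are at most $K$ queries. What remains is a disjoint union of cliques that $C^*$ refines. Divide each clique into clusters of size $M$ and at most one smaller cluster. By convexity, no feasible refinement keeps more edges, so the loss is at most $L(C^*)$.

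For general $\alpha$, every cluster of $C^*$ is connected, since otherwise splitting it would lower the loss. Go through the edges and query each one whose ends are not yet connected by positive answers. This recovers $C^*$ with at most $n-1$ positive and $K$ negative answers.
\end{proof}

\subsection{Hardness of PCC with $cK$ queries}

\begin{theorem}[Main theorem]
\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\epsilon>0$, let $\alpha\ge0$, and let $M\ge3$ and $\beta$ be such that $K\ge n^\epsilon$ for all large $n$. Suppose that a polynomial-time algorithm solves PCC with at most
\[
c\cdot\min\{K,\;n^{2-\epsilon}\}
\]
same-cluster queries for all large $n$. If the algorithm is deterministic then $\mathrm P=\mathrm{NP}$. If it is randomized then $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$ and consider deterministic polynomial-time algorithms.
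\begin{enumerate}
\item For $\alpha=0$, $\beta=\frac12$ and $3\le M\le n^{1-\epsilon}$, the query complexity of PCC is $\Theta(Mn)$.
\item For every rational $0<\theta<2$, correlation clustering without a size bound requires $\Omega(n^\theta)$ queries on graphs with $\mathrm{OPT}\le n^\theta$. Thus the $2\,\mathrm{OPT}$ queries of \cite{ss} are optimal up to a constant factor at each of these scales.
\end{enumerate}
The same holds for randomized algorithms if $\mathrm{RP}\ne\mathrm{NP}$.
\end{corollary}

\begin{proof}
In the first case $K=(M-1)n/2$. In the second, take $M=n$ and $\alpha=0$, and choose $\beta$ so that $K=\lfloor n^\theta\rfloor$. Every valid instance then has $\mathrm{OPT}\le K$.
\end{proof}

We reduce from the following problem, whose decision version is NP-complete \cite{gj}.

\begin{definition}[3DM with an oracle]
An instance of three-dimensional matching consists of disjoint sets $U_1,U_2,U_3$ and a family $\mc T$ of $m$ triples, each with one element in each $U_i$. A perfect matching is a subfamily that covers every element exactly once. In the oracle version, the instance has a perfect matching $\mc P$, and the algorithm may ask whether a given triple belongs to $\mc P$. It must output some perfect matching.
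\end{definition}

\begin{theorem}
\label{thm:3dm}
There is a constant $\delta>0$ with the following property. If a deterministic polynomial-time algorithm solves 3DM with at most $\delta m$ oracle queries, then $\mathrm P=\mathrm{NP}$. If a randomized one does so with probability at least $\frac12$, then $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}

The proof is in Appendix \ref{app:3dm}.

\section{Reducing 3DM to PCC}
\label{sec:reduction}

Fix a 3DM instance that has a perfect matching. Let $\deg v\ge1$ be the number of triples containing the element $v$, so that $\sum_v\deg v=3m$.

\subsection{The gadgets}

The construction has one integer parameter $d\ge1$. With the constant $c_1\ge1$ of Theorem \ref{thm:behrend}, put
\[
g=\big\lceil 2^{c_1\sqrt{\log 2d}}\big\rceil,\qquad t=g^2d,\qquad \ell=td=(gd)^2 .
\]
That theorem gives a set $\Lambda\subseteq\{1,\dots,gd\}$ of size $d$ with no three-term arithmetic progression. Note that $gd\le t/2$. We first build a graph called the \emph{skeleton}, whose vertices we call \emph{nodes}.

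\paragraph{Pools.}
For an element $v$, let $h_v=\lceil\sqrt{\deg v}\,\rceil$ and
\[
t_v=h_v^2t,\qquad s_v=h_vgd,\qquad \ell_v=h_v^2\ell=t_vd=s_v^2 .
\]
The \emph{pool} of $v$ has four layers $A_v,B_v,P_v,R_v$, of sizes $t_v,t_v,s_v,s_v-1$. Consecutive layers are joined as follows.
\begin{itemize}
\item Between $A_v$ and $B_v$ there are $t_v/d$ disjoint copies of $K_{d,d}$.
\item Between $B_v$ and $P_v$ there are $h_vg$ disjoint copies of $K_{s_v,d}$. Each node of $B_v$ has $d$ neighbours in $P_v$, and each node of $P_v$ has $s_v$ neighbours in $B_v$.
\item Between $P_v$ and $R_v$ there is a complete bipartite graph.
\end{itemize}
These are the \emph{pool edges}. The pool is bipartite, and its side $A_v\cup P_v$ has one node more than its side $B_v\cup R_v$. So a matching that covers the smaller side leaves out one node. That node will represent $v$, and it will be hard to find.

\paragraph{Placements.}
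Divide $A_v$ into $h_v^2$ \emph{segments} of $t$ nodes, each labelled by $\mathbb Z_t$. Give every triple $T\ni v$ its own segment $A_{v,T}$. Let $T=\{v_1,v_2,v_3\}$ with $v_i\in U_i$. For all $x\in\mathbb Z_t$ and $z\in\Lambda$, add a triangle on the nodes
\[
x\in A_{v_1,T},\qquad x+z\in A_{v_2,T},\qquad x+2z\in A_{v_3,T}.
\]
These $\ell$ triangles are the \emph{placements} of $T$. As $\Lambda\subseteq[1,t/2]$, any two nodes of a placement determine $x$ and $z$. So the placements are edge-disjoint. Each node of a uniformly random placement is uniform in its segment.

The skeleton has no other triangles. No node of $B_v\cup P_v\cup R_v$ is in a triangle, so a triangle lies in the three segments of one triple. It gives $z_1+z_2\equiv2z_3\pmod t$ with $z_i\in\Lambda$. Both sides lie in $[2,t]$, so they are equal, and $z_1=z_2=z_3$.

\paragraph{The graph $G_0$.}
For every $v\in U_3$, replace each node of $B_v\cup R_v$ by two adjacent \emph{twins}, both joined to all the neighbours of that node. Every other node stays a single vertex. Call the result $G_0$. A set of nodes will also stand for the corresponding set of vertices. A pool has at most $6t_v$ vertices and $8\ell_v$ edges, and $\sum_vh_v^2\le12m$. Therefore
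\begin{equation}
\label{eq:size}
G_0\text{ has at most }72mt\text{ vertices and at most }100m\ell\text{ edges.}
\end{equation}

\begin{definition}[Planted clustering]
A clustering of $G_0$ is planted for a perfect matching $\mc P$ if it consists of one placement of each $T\in\mc P$, together with pool edges.
\end{definition}

Planted clusterings exist. If the chosen placement uses $a\in A_v$, take a path $a,b,p$ with $b\in B_v$ and $p\in P_v$. Match $b$ to $p$, match $A_v\setminus\{a\}$ to $B_v\setminus\{b\}$, and match $P_v\setminus\{p\}$ to $R_v$. Every cluster of a planted clustering is a clique with two or three vertices.

\subsection{Optimal clusterings}

\begin{lemma}
\label{lem:opt}
Every planted clustering has maximum gain among all clusterings of $G_0$, with no restriction on cluster sizes. From any clustering of maximum gain, one can compute a perfect matching in polynomial time.
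\end{lemma}

\begin{proof}
We first refine an arbitrary clustering without lowering its gain. Let $S$ be a cluster and $Q\subseteq S$. If each vertex of $S\setminus Q$ is adjacent to at most half of $Q$, then $\gain(S)\le\gain(Q)+\gain(S\setminus Q)$. Such a non-empty set $Q$ can always be found.
\begin{itemize}
\item Suppose $S$ contains a pair of twins. Let $Q$ consist of the twins and two of their other neighbours in $S$, or all such neighbours if there are fewer than two. The other neighbours of a pair of twins form an independent set. So if $x\in S\setminus Q$ is adjacent to the twins, then $|Q|=4$ and $x$ has exactly two neighbours in $Q$. Otherwise $x$ has at most $|Q|-2\le|Q|/2$ neighbours in $Q$.
\item Suppose $S$ contains no pair of twins. Then $S$ induces a subgraph of the skeleton, in which each edge is in at most one triangle. Let $Q$ be a largest clique in $S$, so that $|Q|\le3$. A vertex of $S\setminus Q$ has at most one neighbour in $Q$, and none if $|Q|=1$.
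\end{itemize}
Repeating this splits every cluster into pieces $Q$ of these kinds.

Now give each vertex a price. For $v\in U_1\cup U_2$, vertices of $A_v\cup P_v$ cost $\frac23$ and vertices of $B_v\cup R_v$ cost $\frac13$. For $v\in U_3$, vertices of $A_v\cup P_v$ cost $\frac53$ and each twin costs $\frac23$. The possible pieces are the following.
\begin{center}
\begin{tabular}{lcc}
piece & gain & price\\\hline
one vertex & $0$ & $\ge1/3$\\
a pool edge of some $v\in U_1\cup U_2$ & $1$ & $1$\\
any other two adjacent vertices & $1$ & $\ge4/3$\\
a placement & $3$ & $3$\\
twins and one neighbour (a pool edge of some $v\in U_3$) & $3$ & $3$\\
twins and two neighbours & $4$ & $14/3$
\end{tabular}
\end{center}
So the gain of a clustering is at most the total price of the vertices, and planted clusterings attain this bound. If a clustering attains it, all its pieces are pool edges or placements. Then every node of $B_v\cup R_v$ is matched inside its pool, so exactly one node of each pool lies in a placement. The triples of these placements form a perfect matching.
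\end{proof}

\subsection{Query complexity}

The next lemma, proved in Appendix \ref{app:sim}, turns same-cluster queries into far fewer queries about triples.

\begin{lemma}
\label{lem:sim}
Let $0<\kappa\le1$, and let an algorithm make at most $\kappa^2m\ell$ same-cluster queries on $G_0$. Given an oracle for a perfect matching $\mc P$, the queries can be answered in polynomial time in either of the following ways.
\begin{enumerate}
\item[(a)] Deterministically, with at most $256\kappa^2m$ queries to $\mc P$, so that all the answers agree with one planted clustering.
\item[(b)] With at most $275\kappa m$ queries to $\mc P$ in expectation, so that the answers are those of a random planted clustering that is independent of the coins of the algorithm.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By decreasing $\epsilon$ we may assume that $1/\epsilon$ is an integer. Let $\mc A$ be the algorithm for PCC. We use it to solve 3DM with an oracle. Instances of bounded size are solved by brute force, so let $m$ be large. Put $n=m^{2/\epsilon}$ and $K'=\min\{K,n^{2-\epsilon}\}$. Note that $K'\ge n^\epsilon=m^2$.

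Choose the largest $d$ such that $800m\ell\le K'$. Increasing $d$ by one multiplies $\ell$ by at most an absolute constant. Hence $K'\le c_2m\ell$ for an absolute constant $c_2$. By \eqref{eq:size}, $G_0$ has at most $K/8$ edges. Since $d\le n$, we have $g=n^{o(1)}$. So the number of vertices of $G_0$ is at most
\[
72mt=72gm\sqrt\ell\le72g\sqrt{mK'}\le n^{1-\epsilon/4+o(1)}\le n/2 .
\]

Extend $G_0$ to a graph $G$ on $n$ vertices by adding disjoint cliques of size $M$ and at most one smaller clique. If there is a clique of size $M$, then such cliques cover at least $n/4$ vertices. Otherwise there is a single clique, with at least $n/2$ vertices. In both cases we have added at least $(M-1)n/16$ edges.

Let $C^*$ consist of any planted clustering and the added cliques. Splitting clusters along the components of $G$ never lowers the gain. So by Lemma \ref{lem:opt}, $C^*$ is optimal, and every optimal clustering of $G$ restricts to a clustering of $G_0$ of maximum gain. The clusters of $C^*$ are cliques of size at most $M$. It cuts at most
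\[
\frac K8=\frac{1-\beta}\beta\cdot\frac{(M-1)n}{16}
\]
edges and keeps at least $(M-1)n/16$. Thus $G$ is $(0,\beta)$-informative for $C^*$, and $(G,C^*)$ is a valid instance for every $\alpha\ge0$.

Let $\delta\le1$ be as in Theorem \ref{thm:3dm}. Put $\kappa=\delta/2750$ and $c=\kappa^2/c_2$. Then $\mc A$ makes at most $cK'\le\kappa^2m\ell$ queries on $G$. Queries that involve an added vertex have known answers. We answer the others by Lemma \ref{lem:sim}, and convert the output of $\mc A$ to a perfect matching by Lemma \ref{lem:opt}.

If $\mc A$ is deterministic, part (a) shows that its run is a run on a valid instance. So we find a perfect matching with at most $\delta m$ queries. If $\mc A$ is randomized, we use part (b) and stop before exceeding $\delta m$ queries. By Markov's inequality we stop with probability at most $\frac1{10}$. So we succeed with probability at least $\frac23-\frac1{10}>\frac12$. Theorem \ref{thm:3dm} completes the proof.
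\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Unless $\mathrm P=\mathrm{NP}$, an efficient algorithm for PCC needs, in the worst case, a number of queries proportional to the number $K$ of wrong edges that the promise allows. We proved this for $n^\epsilon\le K\le n^{2-\epsilon}$. It matches the upper bound when $\alpha=0$, and for every $\alpha$ when $K\ge n$. We have not determined whether $o(n^2)$ queries always suffice. Our hard instances have many optimal clusterings, and it would be interesting to know whether the same bounds hold when the optimum is unique.

\begin{thebibliography}{}

\bibitem[Aaronson, 2006]{aar}
Aaronson, S. (2006). Lower bounds for local search by quantum arguments. {\em SIAM J. Comput.}, 35(4).

\bibitem[Ailon et~al., 2018]{abj}
Ailon, N., Bhattacharya, A., and Jaiswal, R. (2018). Approximate correlation clustering using same-cluster queries. In {\em LATIN}. arXiv:1712.06865.

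\bibitem[Ashtiani et~al., 2016]{akb}
Ashtiani, H., Kushagra, S., and Ben-David, S. (2016). Clustering with same-cluster queries. In {\em NIPS}.

\bibitem[Bansal et~al., 2004]{bbc}
Bansal, N., Blum, A., and Chawla, S. (2004). Correlation clustering. {\em Machine Learning}, 56.

\bibitem[Behrend, 1946]{beh}
Behrend, F.~A. (1946). On sets of integers which contain no three terms in arithmetical progression. {\em Proc. Natl. Acad. Sci. USA}, 32.

\bibitem[Ben-Sasson et~al., 2006]{bghsv}
Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., and Vadhan, S. (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. {\em SIAM J. Comput.}, 36(4).

\bibitem[Chen and Cramer, 2006]{cc}
Chen, H. and Cramer, R. (2006). Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. In {\em CRYPTO}.

\bibitem[Dyer and Frieze, 1986]{df}
Dyer, M.~E. and Frieze, A.~M. (1986). Planar 3DM is NP-complete. {\em J. Algorithms}, 7(2).

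\bibitem[Firbas and Sorge, 2026]{fs}
Firbas, A. and Sorge, M. (2026). Cluster editing in subexponential fixed-parameter time. arXiv:2611.27956.

\bibitem[Franklin and Yung, 1992]{fy}
Franklin, M. and Yung, M. (1992). Communication complexity of secure computation. In {\em STOC}.

\bibitem[Garcia and Stichtenoth, 1996]{gs}
Garcia, A. and Stichtenoth, H. (1996). On the asymptotic behaviour of some towers of function fields over finite fields. {\em J. Number Theory}, 61(2).

\bibitem[Garey and Johnson, 1979]{gj}
Garey, M.~R. and Johnson, D.~S. (1979). {\em Computers and Intractability}. Freeman.

\bibitem[Goel et~al., 2010]{gkk}
Goel, A., Kapralov, M., and Khanna, S. (2010). Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. In {\em STOC}. arXiv:0909.3346.

\bibitem[Goldreich et~al., 2015]{ggk}
Goldreich, O., Gur, T., and Komargodski, I. (2015). Strong locally testable codes with relaxed local decoders. In {\em CCC}.

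\bibitem[Gur et~al., 2024]{gos}
Gur, T., O'Connor, J., and Spooner, N. (2024). A zero-knowledge PCP theorem. arXiv:2411.07972.

\bibitem[Hoory et~al., 2006]{hlw}
Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. {\em Bull. Amer. Math. Soc.}, 43(4).

\bibitem[Ishai et~al., 2007]{ikos}
Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. (2007). Zero-knowledge from secure multiparty computation. In {\em STOC}.

\bibitem[Ishai et~al., 2003]{isw}
Ishai, Y., Sahai, A., and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. In {\em CRYPTO}.

\bibitem[Kilian et~al., 1997]{kpt}
Kilian, J., Petrank, E., and Tardos, G. (1997). Probabilistically checkable proofs with zero knowledge. In {\em STOC}.

\bibitem[Kundu et~al., 2026]{kpsxz}
Kundu, M., Panolan, F., Saurabh, S., Xue, J., and Zehavi, M. (2026). After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.

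\bibitem[Kushagra et~al., 2019]{kbi}
Kushagra, S., Ben-David, S., and Ilyas, I. (2019). Semi-supervised clustering for de-duplication. In {\em AISTATS}. arXiv:1810.04361.

\bibitem[Mande et~al., 2025]{msz}
Mande, N.~S., Sanyal, S., and Zamaraev, V. (2025). Complexity of learning matchings and half graphs via edge queries. arXiv:2507.03151.

\bibitem[Papadimitriou and Yannakakis, 1991]{py}
Papadimitriou, C.~H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. {\em J. Comput. Syst. Sci.}, 43(3).

\bibitem[Pellikaan, 1992]{pel}
Pellikaan, R. (1992). On decoding by error location and dependent sets of error positions. {\em Discrete Math.}, 106/107.

\bibitem[Ruzsa and Szemer\'edi, 1978]{rs}
Ruzsa, I.~Z. and Szemer\'edi, E. (1978). Triple systems with no six points carrying three triangles. {\em Colloq. Math. Soc. J\'anos Bolyai}, 18.

\bibitem[Saha and Subramanian, 2019]{ss}
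Saha, B. and Subramanian, S. (2019). Correlation clustering with same-cluster queries bounded by optimal cost. In {\em ESA}. arXiv:1908.04976.

\bibitem[Shum et~al., 2001]{shum}
Shum, K.~W., Aleshnikov, I., Kumar, P.~V., Stichtenoth, H., and Deolalikar, V. (2001). A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert--Varshamov bound. {\em IEEE Trans. Inf. Theory}, 47(6).

\bibitem[Williamson and Yoder, 2024]{wy}
Williamson, D.~J. and Yoder, T.~J. (2024). Low-overhead fault-tolerant quantum computation by gauging logical operators. arXiv:2410.02213.

\end{thebibliography}

\appendix

\section{Hardness of 3DM in the presence of an oracle}
\label{app:3dm}

We prove Theorem \ref{thm:3dm}. The notation of this appendix is independent of Section \ref{sec:reduction}. Given an arbitrary 3DM instance $I$, we construct an equivalent instance $I'$ whose oracle can be simulated without solving $I$.

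\subsection{Sharing a solution}

Let $\F=\F_{1024}$. Take a variable $\xi_T\in\F$ for each triple of $I$. Impose $1+\sum_{T\ni v}\xi_T=0$ for each element $v$, and $\xi_T\xi_{T'}=0$ for all distinct intersecting triples $T,T'$. The support of a solution is a perfect matching, and the indicator vector of a perfect matching is a solution. We write the system as
\begin{equation}
\label{eq:quad}
\lambda_i(\xi)\,\lambda'_i(\xi)=0\qquad(1\le i\le N),
\end{equation}
where $\lambda_i,\lambda_i'$ are affine forms. By adding trivial equations we make $N$ a power of $32$.

Take the codes $\mc C_j\subseteq\F^{31N}$ of Theorem \ref{thm:ag}. Call the first $N$ coordinates \emph{secrets} and the other $30N$ coordinates \emph{shares}. Consider all $(\hat x,\hat y,\hat z)\in\mc C_7\times\mc C_7\times\mc C_{14}$ such that, for some $\xi$,
\[
\hat x_i=\lambda_i(\xi),\qquad\hat y_i=\lambda'_i(\xi),\qquad\hat z_i=0\qquad\text{for every secret }i.
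\]
Let $V$ be the set of their restrictions to the shares. It is a non-empty affine space over $\F$, computable in polynomial time. Call a pair $x,y\in\F^{30N}$ \emph{good} if $(x,y,x*y)\in V$, where $*$ is the coordinatewise product.

\begin{lemma}
\label{lem:share}
If a good pair exists, then \eqref{eq:quad} is solvable. If \eqref{eq:quad} is solvable, then there is a distribution on good pairs under which the values $(x_i,y_i)$ of any $4N$ shares are independent and uniform in $\F^2$.
\end{lemma}

\begin{proof}
For a good pair, the word $\hat z-\hat x*\hat y\in\mc C_{14}$ has at least $30N$ zeros, so it is zero. Its secret coordinates give \eqref{eq:quad}. Conversely, given a solution $\xi$, choose $\hat x,\hat y\in\mc C_7$ independently and uniformly with the prescribed secrets, and let $\hat z=\hat x*\hat y$. The claim about $4N$ shares holds because $\mc C_7$ projects onto any $5N$ coordinates.
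\end{proof}

Let $W\subseteq(\F^{30N})^3$ be the orthogonal complement of the linear space $V-V$. Identify $\F$ with $\F_2^{10}$ through a self-dual basis, so that the binary dot product is the trace of the product. Then $W$ is a binary linear code of length $900N$. Since $V-V$ is $\F$-linear, $W$ is also its binary orthogonal complement.

\begin{lemma}
\label{lem:decode}
The binary code $W$ has distance greater than $4N$. Fewer than $N$ errors can be corrected in polynomial time.
\end{lemma}

\begin{proof}
Let $\mc C_0\subseteq\F^{30N}$ consist of the shares of those words of $\mc C_7$ that vanish on the secrets. Then $V-V\supseteq\mc C_0^3$, so each of the three components of a word of $W$ lies in $\mc C_0^\perp$. Since $\mc C_0$ projects onto any $4N$ coordinates, $\mc C_0^\perp$ has distance greater than $4N$.

We decode each component by error location \cite{pel}. Let $f\in e+\mc C_0^\perp$, where $e$ has fewer than $N$ non-zero symbols. Consider the following linear conditions on $\phi\in\mc C_3$, in which the sum is over the shares:
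\[
\textstyle\sum_if_i\phi_i\psi_i=0\quad\text{for all }\psi\in\mc C_4\text{ that vanish on the secrets.}
\]
The shares of $\phi*\psi$ form a word of $\mc C_0$, so we may replace $f$ by $e$. The values of $\psi$ on the support of $e$ are arbitrary, so the conditions say exactly that $\phi$ vanishes on this support. A non-zero solution exists, because $\mc C_3$ projects onto any $N$ coordinates. Compute one. It has at most $3N$ zeros, so $e$ is the only vector supported on them with $f-e\in\mc C_0^\perp$. We find it by Gaussian elimination.
\end{proof}

\subsection{Checking the shares}

The \emph{$D$-fold repetition} of a word repeats each of its bits $D$ times.

\begin{lemma}
\label{lem:test}
There is a constant $0<\delta_1\le\frac1{20}$ such that one can compute, in polynomial time, an integer $D$ and a binary matrix $H$ with the following properties. The matrix has $O(ND)$ rows and columns, with $O(1)$ ones in each. There are $D$ special columns, called ports, for each of the $900N$ coordinates of $W$. Moreover:
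\begin{enumerate}
\item[(i)] The restrictions to the ports of the vectors in $\ker H$ are exactly the $D$-fold repetitions of the words of $W$.
\item[(ii)] If $H\varphi$ has weight at most $\delta_1ND$, then the restriction of $\varphi$ to the ports is within distance $ND/10$ of such a repetition.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:pcpp} to $W$ with $\eta=1/18000$, which corresponds to distance $N/20$. Add the parity checks of $W$, broken into equations on at most three variables by means of new variables for partial sums. Repeat the original equations so that they make up at least half of the total number $J$ of equations, and so that $J\ge N$. Let $D=\lceil J/N\rceil$. Then $J\le ND\le2J$.

Next we use the expander replacement of \cite{py}. Replace each variable by a cloud with one copy for each of its occurrences. To the cloud of each coordinate of $W$, add $D$ further copies. These are the ports. Put the graph of Theorem \ref{thm:expander} on each cloud, with an equality for each edge. Let $H$ be the matrix of the resulting system. The size bounds and (i) are immediate.

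Suppose that $\varphi$ violates $\gamma\le\delta_1ND$ equations. By expansion, at most $\gamma$ copies differ from the majority value of their cloud. So the majority values violate at most $2\gamma\le4\delta_1J$ of the $J$ equations, and thus at most an $8\delta_1$ fraction of the original ones. Take $\delta_1=\min\{\rho/8,1/20\}$, with $\rho$ from Theorem \ref{thm:pcpp}. Then the majority values on the coordinates of $W$ are within distance $N/20$ of a word of $W$. The ports are within distance $ND/20+\gamma\le ND/10$ of its repetition.
\end{proof}

We now define a system $\Psi$ of Boolean constraints. A \emph{slot} is a pair $(i,j)$, where $i$ is a share and $1\le j\le D$. Share $i$ accounts for $30$ coordinates of $W$, and we give the $j$-th port of each of them to the slot $(i,j)$. Fix a point $o\in V$, and let $o_i\in\F^3=\F_2^{30}$ be its part at share $i$.

The system has a variable $u_{i,j,x,y}$ for each slot $(i,j)$ and each $(x,y)\in\F^2$. It also has a vector $w$ of variables indexed by the rows of $H$. Let $b(u)$ be the vector, indexed by the columns of $H$, that is zero outside the ports and equals
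\[
\sum_{x,y\in\F}u_{i,j,x,y}\,\big((x,y,xy)+o_i\big)
\]
on the ports of slot $(i,j)$. The constraints are:
\begin{itemize}
\item for each share $i$, exactly one of the variables $u_{i,j,x,y}$ equals $1$;
\item $H^{\top}w=b(u)$ over $\F_2$.
\end{itemize}
Each parity constraint has $O(1)$ variables, and the total size of $\Psi$ is $O(ND)$.

A vector $u$ that satisfies the first group of constraints chooses, for each share $i$, an \emph{occupied} slot $(i,j_i)$ and a value $(x_i,y_i)$. If $\tilde f$ is the $D$-fold repetition of a word $f$, placed on the ports, then
\begin{equation}
\label{eq:pairing}
\langle b(u),\tilde f\rangle=\big\langle(x,y,x*y)+o,\;f\big\rangle .
\end{equation}
A suitable $w$ exists if and only if $b(u)$ is orthogonal to $\ker H$. By \eqref{eq:pairing} and Lemma \ref{lem:test}(i), this happens if and only if $(x,y)$ is good. Hence $\Psi$ is satisfiable if and only if $I$ has a perfect matching.

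The next lemma shows that a few entries of $w$ reveal no more than a few slots do.

\begin{lemma}
\label{lem:local}
Given a set $S$ of at most $\delta_1ND$ rows of $H$, one can compute a set $\Gamma(S)$ of at most $ND/5$ slots, monotone in $S$, with the following property. Suppose $u$ extends to a solution of $\Psi$. Then the affine space $\{w|_S:H^\top w=b(u)\}$ depends only on the values of $u$ in the slots of $\Gamma(S)$, and can be computed from them. Both computations take polynomial time.
\end{lemma}

\begin{proof}
Let $\Phi$ be the space of all $\varphi$ such that $H\varphi$ is supported on $S$. For $\varphi\in\Phi$, Lemma \ref{lem:test}(ii) writes the restriction of $\varphi$ to the ports as the repetition of a word of $W$ plus an error $e(\varphi)$ of weight at most $ND/10$. A non-zero repetition has weight greater than $4ND$. So $e(\varphi)$ is unique. It is also linear in $\varphi$, because $e(\varphi)+e(\varphi')+e(\varphi+\varphi')$ is a repetition of weight at most $3ND/10$. To compute it, take the majority of the $D$ ports of each coordinate. This gives at most $N/5$ errors, which Lemma \ref{lem:decode} corrects.

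A port on which $e$ is not identically zero equals $1$ in exactly half of the vectors $e(\varphi)$. By averaging, there are at most $ND/5$ such ports, and they can be read off from a basis of $\Phi$. Let $\Gamma(S)$ be the set of their slots. It is monotone because $\Phi$ is.

The rows outside $S$ span $\Phi^\perp$. So a vector $w_S\in\F_2^S$ extends to a solution of $H^\top w=b(u)$ if and only if
\[
\langle w_S,(H\varphi)|_S\rangle=\langle b(u),\varphi\rangle\qquad\text{for all }\varphi\in\Phi .
\]
The pair $(x,y)$ is good, so by \eqref{eq:pairing} the right side equals $\langle b(u),e(\varphi)\rangle$. This depends only on the slots in $\Gamma(S)$.
\end{proof}

\subsection{Returning to 3DM}

\begin{lemma}
\label{lem:to3dm}
From $\Psi$ one can compute, in polynomial time, a 3DM instance $I'$ with $O(ND)$ triples that has a perfect matching if and only if $\Psi$ is satisfiable. Each solution of $\Psi$ gives a perfect matching in which the membership of each triple is a fixed function of $O(1)$ variables.
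\end{lemma}

\begin{proof}
For each parity constraint, add a variable for each of its satisfying assignments, and require exactly one of these to be $1$. For each variable $y$ of the constraint, require exactly one $1$ among $y$ and the assignments that set $y=0$. Then drop the parity constraint. Now all constraints have the form ``exactly one''. The total size is still $O(ND)$, and each new variable is a function of $O(1)$ old ones.

We use the standard ring gadget \cite{gj} in three rotated copies, as in \cite{df}. Index the three parts by $k\in\mathbb Z_3$. Each constraint $v$ gives an element $v^k$ in part $k$. Consider a variable that occurs in the constraints $v_1,\dots,v_r$. For $i\in\mathbb Z_r$, it gets private elements $z_i^k,a_i^k,b_i^k$ in parts $k,k+1,k+2$. Its triples are
\[
\text{on: }\ \{v_i^k,a_i^k,b_i^k\}\ \text{ and }\ \{z_i^0,z_i^1,z_i^2\},\qquad\qquad\text{off: }\ \{z_i^k,a_{i+1}^k,b_i^k\}.
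\]
Given a solution, take the on-triples of the variables equal to $1$ and the off-triples of the others. This is a perfect matching. Conversely, to cover the elements $a_i^0,b_i^0$ of a variable, a perfect matching must use all of its triples $\{v_i^0,a_i^0,b_i^0\}$ or none of them. Set the variable to $1$ in the first case. Each $v^0$ is covered once, so every constraint holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3dm}]
Choose $\delta$ so small that $\delta m$ queries to $I'$ can be answered by reading at most $\delta_1ND$ variables of a solution of $\Psi$. To decide $I$, we run the assumed algorithm on $I'$ with a simulated oracle, and accept if it outputs a perfect matching. We reject if it exceeds its time or query bound, or if the simulation cannot continue. An instance with no perfect matching is never accepted. So assume that $I$ has one.

A \emph{probe} of a slot $(i,j)$ reports whether it is occupied. If so, it also reports $(x_i,y_i)$, and we say that share $i$ is \emph{revealed}. No slot is probed twice. To read a variable of $u$, we probe its slot. To read a new variable of $w$, let $S$ be the set of all rows read so far, including the new one. We probe $\Gamma(S)$ and compute the affine space of Lemma \ref{lem:local}. We then return a value that, together with the earlier values of $w$, lies in this space. The total number of probes is at most
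\[
ND/5+\delta_1ND\le ND/4 .
\]
It remains to answer the probes.

\emph{Deterministic algorithms.} Report that a slot is unoccupied unless it is the last unprobed slot of its share. In that case report the value $(0,0)$. For $w$, return the smallest allowed value. At most $N/4$ shares are revealed. So by Lemma \ref{lem:share}, at every moment some $u$ that extends to a solution agrees with all the probes. By Lemma \ref{lem:local} and induction, the values of $w$ returned so far extend to a solution for every such $u$. Thus the simulation always continues, and its answers agree with one solution of $\Psi$. The algorithm must then output a perfect matching, which gives $\mathrm P=\mathrm{NP}$.

\emph{Randomized algorithms.} For $w$, return a uniformly random allowed value. First consider an ideal experiment, in which $(x,y)$ is drawn as in Lemma \ref{lem:share} and the $j_i$ are independent and uniform. Given $u$, our answers are distributed as those of a uniformly random solution $w$ of $H^\top w=b(u)$, fixed in advance. So the algorithm succeeds with probability at least $\frac12$.

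If a share has had fewer than $D/2$ probes, its next probe reveals it with conditional probability at most $2/D$. At most $N/2$ shares receive $D/2$ or more probes. So the expected number of revealed shares is at most $N/2+N/2=N$. Stop the experiment just before it would reveal more than $4N$ shares. By Markov's inequality, it still succeeds with probability at least $\frac14$.

The stopped experiment reads at most $4N$ of the values $(x_i,y_i)$. By Lemma \ref{lem:share}, its distribution is unchanged if all these values are drawn independently and uniformly from $\F^2$. That version needs no solution of $I$ and runs in polynomial time. Hence $\mathrm{RP}=\mathrm{NP}$.
\end{proof}

\section{Simulating the same-cluster oracle}
\label{app:sim}

We prove Lemma \ref{lem:sim}, in the notation of Section \ref{sec:reduction}. Twins share a cluster in every planted clustering. So we may assume that each query is a pair of distinct nodes and that no pair is repeated. Let $q\le\kappa^2m\ell$ be the number of these queries. To keep the two oracles apart, we say that we \emph{ask about} a triple when we query $\mc P$.

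In both simulations, $\mc Q\subseteq\mc P$ is the set of triples for which we have received the answer yes. A triple is \emph{pending} if we have not asked about it and it is disjoint from all triples of $\mc Q$. Every triple of $\mc P\setminus\mc Q$ is pending.

\subsection{Deterministic algorithms}

A \emph{cell} is one of the copies of $K_{d,d}$ between $A_v$ and $B_v$, or the complete bipartite graph between $P_v$ and $R_v$.

\begin{lemma}
\label{lem:cell}
Consider a cell whose larger side has $r$ nodes. There is a deterministic polynomial-time strategy that answers queries on its edges and permanently declares some nodes dead, such that after $k$ queries:
\begin{enumerate}
\item[(i)] each side has at most $128k/r$ dead nodes;
\item[(ii)] if we delete at most one live node from each side, leaving sides of equal size, then the remaining nodes have a perfect matching that agrees with all the answers.
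\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are clear for $k=0$. While $1\le k\le r^2/128$, which forces $r\ge12$, keep a matching of \emph{committed} pairs. Their nodes are the dead ones. Answer yes exactly on committed pairs. After each answer, take any live node that has now been in at least $r/8$ queries. Commit it to a live node on the other side with which it has not been queried.

At most $16k/r\le r/8$ nodes reach this threshold, which bounds the number of committed pairs. A partner always exists, since $r-1-r/8>r/8+1$. After the deletions in (ii), each side has at least $r-1-r/8\ge r/4$ live nodes, and each live node has been in fewer than $r/8$ queries. So in the graph of unqueried pairs of live nodes, each node is adjacent to more than half of the other side. By Hall's theorem this graph has a perfect matching. Adding the committed pairs proves (ii).

When a query would make $k>r^2/128$, fix a matching given by (ii), deleting a live node only if the sides are unequal. Declare all nodes dead, and answer according to this matching from then on. Now (i) holds because $r<128k/r$, and (ii) is either immediate or vacuous.
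\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}(a)]
An \emph{option} for a triple $T$ is a placement of $T$ together with, for each of its three nodes $a\in A_v$, a path $a,b,p$ with $b\in B_v$ and $p\in P_v$. It has nine nodes and six \emph{critical pairs}: the three edges of the placement and the three edges $\{b,p\}$. It is \emph{available} if its nodes are alive and none of its critical pairs has been queried.

Given an available option for $T$, we can \emph{freeze} the three pools of $T$. The placement and the pairs $\{b,p\}$ become clusters, and the other nodes are matched inside their cells by Lemma \ref{lem:cell}(ii). The frozen pools will be exactly those of the triples in $\mc Q$. We maintain the invariant that every pending triple has an available option.

A query with an end in a frozen pool is answered according to the frozen clusters. Any other query is first processed tentatively. If it is an edge of a cell, it goes to the strategy for that cell. Otherwise it gets the answer no. We then ask, one at a time, about the pending triples that are left with no available option. If all the answers are no, the tentative step becomes final. At the first answer yes, say for $T$, we undo the tentative step. We freeze the pools of $T$ with an option that was available before the step, add $T$ to $\mc Q$, and process the query again.

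This preserves the invariant, and freezing agrees with all earlier answers. At the end, the triples of $\mc P\setminus\mc Q$ are pending and pairwise disjoint, so their pools could be frozen as well. Thus one planted clustering agrees with all the answers.

It remains to count the triples we ask about. Call a node \emph{marked} if it was ever declared dead, even tentatively. If a step in a cell is undone, the pool of that cell is frozen at once. So Lemma \ref{lem:cell}(i) also bounds the number of marked nodes, with $k$ the number of queries on that cell. If we asked about $T$, then every option for $T$ has a marked node or a queried critical pair.

Choose a uniformly random option for every triple. The expected number of these options that contain a given node is at most $1/t$ for a node of $A_v\cup B_v$, and at most $s_v/\ell$ for a node of $P_v$. A given pair is critical for at most $1/\ell$ of them in expectation. So $k$ queries on a copy of $K_{d,d}$ spoil at most $2\cdot\frac{128k}{d}\cdot\frac1t=256k/\ell$ options in expectation. Likewise, $k$ queries between $P_v$ and $R_v$ spoil at most $\frac{128k}{s_v}\cdot\frac{s_v}\ell=128k/\ell$, and any other query spoils at most $1/\ell$. Hence we ask about at most $256q/\ell\le256\kappa^2m$ triples.
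\end{proof}

\subsection{Randomized algorithms}

In the pool of $v$, choose a uniformly random perfect matching $\sigma:A_v\to B_v$ along pool edges. Independently, choose a uniformly random bijection $\pi:P_v\to R_v\cup\{\bot\}$. These define the \emph{reference matching} of the pool, which covers every node except $p_0=\pi^{-1}(\bot)$.

Given $a\in A_v$ and an index $j\in\{1,\dots,d\}$, let $b=\sigma(a)$ and let $p$ be the $j$-th neighbour of $b$ in $P_v$. To \emph{reroute} the reference matching, replace $\{a,b\}$ by $\{b,p\}$. If $p\ne p_0$, also replace $\{p,\pi(p)\}$ by $\{p_0,\pi(p)\}$. The new matching covers every node except $a$. Let $\Delta(a,j)$ be the set of at most four pairs on which the two matchings differ.

\begin{lemma}
\label{lem:hide}
Suppose a procedure learns about the reference matching only through at most $k$ membership queries. Let $(a,j)$ be uniform and independent of the matching and the procedure. Then the procedure queries a pair of $\Delta(a,j)$ with probability at most $91k/\ell_v$.
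\end{lemma}

\begin{proof}
We may assume that the procedure is deterministic and repeats no query. Fix $\pi$, and let $Y_\sigma$ be the number of answers yes on pairs of $\sigma$. Any $y\le d$ given edges of $K_{d,d}$ lie in a random perfect matching with probability at most $(d-y)!/d!\le(d!)^{-y/d}\le(e/d)^y$. By independence, the bound $(e/d)^y$ also holds for $y$ edges spread over several cells. The positions of the first $y$ answers yes on $\sigma$, within the sequence of queries, determine the corresponding pairs. So with $\mu=e^2k/d$,
\[
\Pr[Y_\sigma\ge y]\le\binom ky\Big(\frac ed\Big)^y\le\Big(\frac\mu y\Big)^y,
\qquad
\mathbf E\,Y_\sigma\le2\mu+\sum_{y>2\mu}\mu\,2^{-(y-1)}\le4\mu\le\frac{30k}d .
\]
In the same way, the number $Y_\pi$ of answers yes on pairs of $\pi$ has mean at most $30k/s_v$.

Given $\sigma$ and $\pi$, the node $a$ is uniform in $A_v$, the pair $\{b,p\}$ is uniform among $\ell_v$ edges, and $p$ is uniform in $P_v$. Hence:
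\begin{itemize}
\item $\{a,b\}$ is queried with probability $\mathbf E\,Y_\sigma/t_v\le30k/\ell_v$;
\item $\{b,p\}$ is queried with probability at most $k/\ell_v$;
\item $p\ne p_0$ and $\{p,\pi(p)\}$ is queried with probability $\mathbf E\,Y_\pi/s_v\le30k/\ell_v$.
\end{itemize}
The remaining case is that $p\neq p_0$ and $\{p_0,\pi(p)\}$ is queried before any query to $\{p,\pi(p)\}$. Fix $\sigma$, and let $\pi'$ be $\pi$ with the values at $p$ and $p_0$ exchanged. The map $(\pi,p)\mapsto(\pi',p_0)$ is an involution, so it preserves the uniform distribution. It exchanges the roles of the two pairs. The runs on $\pi$ and $\pi'$ make the same queries, up to and including the first query to one of these pairs. So each pair is equally likely to be queried first, and the remaining case has probability at most $30k/\ell_v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}(b)]
Choose, independently and uniformly, a reference matching for every pool, a placement for every triple, and an index $j_{v,T}$ for every $v\in T\in\mc T$. Let $a_{v,T}$ be the node of the chosen placement of $T$ in $A_v$, and put $\Delta_{v,T}=\Delta(a_{v,T},j_{v,T})$. Let $\Delta_T$ consist of the three edges of this placement and the pairs in the three sets $\Delta_{v,T}$.

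For $\mc R\subseteq\mc P$, define a clustering $C(\mc R)$ as follows. Each $T\in\mc R$ contributes its chosen placement and the rerouted matchings of its three pools. Every other pool keeps its reference matching, with $p_0$ as a singleton. Then $C(\mc P)$ is planted. It differs from $C(\mc R)$ only on pairs in the sets $\Delta_T$ with $T\in\mc P\setminus\mc R$.

When a pair is queried, we ask about every pending triple $T$ such that $\Delta_T$ contains the pair. We then update $\mc Q$ and answer according to $C(\mc Q)$. By the previous paragraph, this is also the answer of $C(\mc P)$. If the pair lies in $\Delta_{v,T}$, we charge the question about $T$ to the pool of $v$. If it is an edge of the placement, we charge the question to $T$. A pool is charged at most $\deg v$ times, and a triple at most once.

Call the pool of $v$ \emph{heavy} if more than $\kappa\ell\deg v$ queries have both ends in it. Call a triple \emph{heavy} if more than $\kappa\ell$ queries join two different segments of it. Each query counts towards at most one pool or triple. So the heavy ones are charged at most $q/(\kappa\ell)\le\kappa m$ times in total.

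Now consider the charges to the pool of $v$ during its first $k=\lfloor\kappa\ell\deg v\rfloor$ internal queries. Let $T^*\in\mc P$ contain $v$. When such a charge is made, no earlier query was in $\Delta_{T^*}$, for otherwise no triple containing $v$ would be pending. So the run on $C(\mc P\setminus\{T^*\})$ makes the same queries, up to and including the current one. In that clustering the pool of $v$ has its reference matching, and the placements and indices of the triples containing $v$ play no role. Condition on the coins and on all the other choices that this run uses, and stop the run after $k$ internal queries. Lemma \ref{lem:hide} bounds the average, over the $h_v^2$ segments, of the probability of querying $\Delta(a,j)$ when $a$ is uniform in the segment. Different triples have different segments, so the expected number of these charges is at most
\[
h_v^2\cdot\frac{91k}{\ell_v}=\frac{91k}\ell\le91\kappa\deg v .
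\]

Finally, suppose that $T$ is charged during the first $\lfloor\kappa\ell\rfloor$ queries between its segments. No earlier query was in $\Delta_T$, so the run on $C(\mc P\setminus\{T\})$ makes the same queries up to this one. That run is independent of the placement of $T$, and each pair lies in at most one of the $\ell$ placements. So this event has probability at most $\kappa$.

Altogether, the expected number of questions is at most $\kappa m+273\kappa m+\kappa m=275\kappa m$.
\end{proof}

\section{Technical theorems}
\label{app:tools}

\begin{theorem}[Progression-free sets \cite{beh}]
\label{thm:behrend}
There is a constant $c_1\ge1$ such that, for every $d\ge1$, one can compute in time $d^{O(1)}$ a set of $d$ positive integers, each at most $d\cdot2^{c_1\sqrt{\log2d}}$, in which $z_1+z_2=2z_3$ implies $z_1=z_2=z_3$.
\end{theorem}

\begin{theorem}[Algebraic geometry codes \cite{gs,shum}]
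\label{thm:ag}
Let $N\ge32$ be a power of $32$. In time $N^{O(1)}$ one can compute bases of linear codes $\mc C_1\subseteq\dots\subseteq\mc C_{14}\subseteq\F_{1024}^{31N}$ such that:
\begin{itemize}
\item $x*y\in\mc C_{i+j}$ whenever $x\in\mc C_i$, $y\in\mc C_j$ and $i+j\le14$;
\item a non-zero word of $\mc C_j$ has at most $jN$ zeros;
\item for $j\ge3$, the projection of $\mc C_j$ to any $(j-2)N$ coordinates is onto.
\end{itemize}
\end{theorem}

\noindent The Garcia--Stichtenoth tower over $\F_{32^2}$ contains a function field of genus less than $N$ with $31N$ rational places besides a rational place $P_\infty$. The code $\mc C_j$ consists of the evaluations of the Riemann--Roch space of $jN\cdot P_\infty$ at these places. The three properties follow from adding pole orders, counting zeros and the Riemann--Roch theorem. The algorithm is that of \cite{shum}.

\begin{theorem}[Linear PCPs of proximity \cite{bghsv}]
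\label{thm:pcpp}
For every $\eta>0$ there are constants $r$ and $\rho>0$ and a polynomial-time algorithm as follows. Given a basis of a code $W\subseteq\F_2^k$, it outputs a list of homogeneous linear equations over $\F_2$ in $f_1,\dots,f_k$ and auxiliary variables, with at most $r$ variables in each equation. Every $f\in W$ extends to a solution. If an assignment violates at most a $\rho$ fraction of the equations, then its part $f$ is within Hamming distance $\eta k$ of $W$.
\end{theorem}

\noindent This is the constant-query PCP of proximity of \cite{bghsv}, applied to the parity checks of $W$. For such inputs the honest proof is a linear function of $f$ (Section 8.4 of that paper; see also \cite{ggk}). The honest views of each test therefore form a subspace of its accepting views, and we list the equations of that subspace.

\begin{theorem}[Expanders, see \cite{hlw}]
\label{thm:expander}
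For every $k$, one can compute in time $k^{O(1)}$ a multigraph on $k$ vertices, with degrees bounded by an absolute constant, in which every set $S$ of at most $k/2$ vertices is left by at least $|S|$ edges.
\end{theorem}

\end{document}
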